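# Stability of regularized robust portfolio execution: a short proof and an endpoint correction

Claude

*Autonomous unpublished manuscript*

**Abstract** A robust execution strategy should change little when its uncertainty set changes little. To this end, Moazeni, Coleman and Li regularize a convex compact set of linear price impact parameters by a lower bound $\rho>0$ on the minimum eigenvalue of a Hessian. Their stability theorem consists of two perturbation bounds, for unconstrained and for sell-only trading, and a convergence statement. We give a short, self-contained proof based on one elementary inequality, without duality or multiplier estimates. Both bounds are obtained under the original hypotheses, with constants no larger than the original ones. Convergence is proved whenever $\rho$ is below the largest value for which the regularized set is nonempty. At that one value, which the published statement allows, convergence can fail. We give a counterexample and a necessary and sufficient condition.

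**Keywords** Robust optimization · Portfolio execution · Price impact · Stability

## 1 Introduction

The price impact of a large trade is hard to estimate. Robust optimization responds by replacing the estimate with a set of possible values. That set is itself an estimate, so one needs to know how the robust strategy depends on it.

Moazeni, Coleman and Li [11] study this question for the execution model of Almgren and Chriss [1]. They remove from the uncertainty set all parameters for which the Hessian of the expected cost has an eigenvalue below a given $\rho>0$. Their main result is [11, Theorem 6.2]. Its parts (a) and (b) bound the change in the resulting strategy by the change in the worst case impact matrix, for unconstrained and for sell-only trading respectively. Its part (c) asserts that the strategies converge when the uncertainty sets converge in the Hausdorff distance.

The proof in [11] has several layers. Parts (a) and (b) are deduced from two sensitivity theorems of [10] through a series of eigenvalue estimates. For part (c), the problem is transformed by a minimax theorem and Lagrangian duality, the multipliers are bounded using results of Hager [8] and of [10], and a convergence theorem of Fiacco [7] is applied. We are not aware of another proof. Chan and Mar [3] have since obtained related stability results for robust linear and linear semi-infinite problems.

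This paper makes two contributions. Firstly, we replace the machinery above by a single inequality. Our observation is that the gradient of the cost involves the impact matrix only through its action on the *trades*. In a sell-only strategy the trades are nonnegative and add up to the initial holding, so feasibility alone bounds them. There is then no need to examine binding constraints. Part (b) takes one line, and its constant no longer involves the number of assets, the number of periods, or the size of the impact matrices.

Secondly, we correct part (c). **As published, it is false at one value of $\rho$**, the largest for which the regularized set is nonempty. We prove it for all other values and determine exactly when it holds at that one. Thus parts (a) and (b) are proved at full strength, and part (c) is proved in every case in which it is true.

The general techniques are classical, and we write them out wherever they are used. Comparing two quadratic programs through their variational inequalities follows Daniel [4]. The use of a strictly feasible point to control perturbed constraint sets is standard, see, e.g., [6, 9]. So is our construction of a saddle point, see, e.g., [5, Chap. VI]. A dichotomy similar to the one in our part (c) is known in linear semi-infinite programming [2, Theorem 5.1].

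Section 2 describes the model. Section 3 defines the regularized robust problem and gives the counterexample. The stability theorem is proved in Sect. 4. Section 5 recovers the published form of the bounds, and Sect. 6 concludes.

## 2 The portfolio execution model

A holding $\bar S\in\mathbb R^m$ is liquidated over $N\ge2$ periods of length $\tau>0$. The positions are $x_0=\bar S,\ x_1,\dots,x_{N-1},\ x_N=0$. A strategy is the vector $z=(x_1,\dots,x_{N-1})$, and its trades are
$$n_k=x_{k-1}-x_k,\qquad k=1,\dots,N .$$
The feasible set $\mathcal R$ is one of the closed convex sets
$$\mathcal R_0=\mathbb R^{m(N-1)},\qquad \mathcal R_c=\{z:\ n_k\ge0\text{ for }k=1,\dots,N\}.$$
In the second case we assume $\bar S\ge 0$, since otherwise $\mathcal R_c$ is empty. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

We write $p=(H,G)$ for the pair of $m\times m$ temporary and permanent impact matrices, which need not be symmetric. The combined impact matrix is
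$$\Theta=\Theta(p)=\tfrac1\tau(H+H^T)-G .$$
Let $C\succeq0$ be the covariance matrix and $\mu\ge0$ the risk aversion parameter. As in [11], the mean-variance objective is
$$\Upsilon(z,p)=\tfrac1\tau\bar S^TH\bar S+\tfrac12z^TW(p,\mu)z+b(p)^Tz .$$
Here $b(p)=(-\Theta\bar S,0,\dots,0)$. The symmetric block tridiagonal matrix $W(p,\mu)$ has diagonal blocks $\Theta+\Theta^T+2\mu\tau C$, subdiagonal blocks $-\Theta$, and superdiagonal blocks $-\Theta^T$. In particular, $\Upsilon$ is jointly continuous and is affine in $p$.

The $k$th block of the gradient $W(p,\mu)z+b(p)$ is $-\Theta x_{k-1}+(\Theta+\Theta^T+2\mu\tau C)x_k-\Theta^Tx_{k+1}$. In terms of the trades,
$$\big(\nabla_z\Upsilon(z,p)\big)_k=\Theta^Tn_{k+1}-\Theta n_k+2\mu\tau Cx_k,\qquad k=1,\dots,N-1. \tag{1}$$

## 3 The regularized robust problem

Let $\lambda(p)=\lambda_{\min}(W(p,0))$. Since $W(p,0)$ is linear in $p$, the function $\lambda$ is continuous and concave. Fix $\rho>0$ and put
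$$\beta_\rho=\rho+2\mu\tau\lambda_{\min}(C).$$
As $W(p,\mu)=W(p,0)+2\mu\tau\, I\otimes C$, we have
$$W(p,\mu)\succeq\beta_\rho I\qquad\text{whenever }\lambda(p)\ge\rho. \tag{2}$$
For such $p$, the function $\Upsilon(\cdot,p)$ has a unique minimizer over $\mathcal R$. We call it the *nominal strategy* $z(p)$.

For a nonempty convex compact uncertainty set $\mathcal U\subseteq\mathbb R^{2m^2}$, define
$$\mathcal V(\mathcal U,\rho)=\{p\in\mathcal U:\lambda(p)\ge\rho\},\qquad \rho^*(\mathcal U)=\max_{p\in\mathcal U}\lambda(p).$$
The regularized set $\mathcal V(\mathcal U,\rho)$ is convex and compact. We call $\mathcal U$ *admissible* if this set is nonempty, that is, if $\rho\le\rho^*(\mathcal U)$. The regularized robust problem is
$$\min_{z\in\mathcal R}\ \max_{p\in\mathcal V(\mathcal U,\rho)}\Upsilon(z,p). \tag{3}$$

As in [11, Proposition 4.1 and the proof of Theorem 6.2], a *solution* of (3) means a saddle point $(z_u,p_u)\in\mathcal R\times\mathcal V(\mathcal U,\rho)$:
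$$\Upsilon(z_u,p)\le\Upsilon(z_u,p_u)\le\Upsilon(z,p_u)\qquad\text{for all }z\in\mathcal R,\ p\in\mathcal V(\mathcal U,\rho). \tag{4}$$
Thus $z_u=z(p_u)$. Every other feasible $z$ satisfies
$$\max_p\Upsilon(z,p)\ge\Upsilon(z,p_u)>\Upsilon(z_u,p_u)=\max_p\Upsilon(z_u,p).$$
Hence $z_u$ is the unique minimizer in (3), even if $p_u$ is not unique.

Uncertainty sets are compared in the Hausdorff distance $\mathbf{Haus}_d$ induced by
$$d\big((H,G),(H',G')\big)=\tfrac2\tau\|H-H'\|+\|G-G'\|.$$
Theorem 6.2(c) of [11] asserts that $z_{\bar u}\to z_u$ whenever admissible sets $\overline{\mathcal U}$ converge to an admissible set $\mathcal U$. The following example shows that this can fail, even for interval uncertainty sets.

**Example 3.1** Let $m=N=2$, $\tau=\mu=1$, $C=I$, $\bar S=(1,1)$ and $\rho=2$. For $\epsilon\ge0$, let
$$\mathcal U_\epsilon=\left\{(H,G):\ H=I,\ \ G=\begin{pmatrix}1-\epsilon^2&\epsilon\\ \epsilon&s\end{pmatrix},\ \ 0\le s\le1\right\}.$$
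Then $\mathbf{Haus}_d(\mathcal U_\epsilon,\mathcal U_0)\le\epsilon+\epsilon^2$. Here $\Theta=2I-G$ and $W(p,0)=2\Theta$, so the constraint $\lambda(p)\ge2$ reads
$$\Theta-I=\begin{pmatrix}\epsilon^2&-\epsilon\\-\epsilon&1-s\end{pmatrix}\succeq0 .$$
The determinant is $-s\epsilon^2$. Thus every $s\in[0,1]$ is allowed when $\epsilon=0$, and exactly $s=0$ is allowed when $\epsilon>0$. All the sets are admissible, and $\rho=\rho^*(\mathcal U_0)$.

The objective is $2+z^T\Theta(z-\bar S)+\|z\|^2$, with unconstrained minimizer $\frac12(\Theta+I)^{-1}\Theta\bar S$. For $\epsilon=0$ and $s=1$ this minimizer is $(\frac14,\frac14)$. At that point the coefficient of $s$ in the objective is $\frac3{16}>0$, so $s=1$ is the worst case and (4) holds. The robust strategy for $\mathcal U_0$ is therefore $(\frac14,\frac14)$.

For $\epsilon>0$ the robust strategy is the nominal strategy for $s=0$. As $\epsilon\downarrow0$ we have $\Theta\to\operatorname{diag}(1,2)$, so it tends to $(\frac14,\frac13)\neq(\frac14,\frac14)$. Both points are interior to $\mathcal R_c=[0,1]^2$, so the example applies to both feasible sets.

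## 4 Stability of the regularized robust strategy

We begin with the inequality on which the rest depends. For a strategy $z$ with trades $n_1,\dots,n_N$, put
$$\nu(z)=\|(n_1,\dots,n_{N-1})\|+\|(n_2,\dots,n_N)\|,$$
where each list is stacked into one vector.

**Lemma 4.1** *If $\lambda(p)\ge\rho$ and $\lambda(q)\ge\rho$, then*
$$\beta_\rho\,\|z(p)-z(q)\|\le\nu(z(p))\,\|\Theta(p)-\Theta(q)\|.$$
*In particular, $z(\cdot)$ is continuous on $\{p:\lambda(p)\ge\rho\}$.*

*Proof* Write $z=z(p)$, $z'=z(q)$, $h=z-z'$ and $\Delta=\Theta(q)-\Theta(p)$. Optimality over the convex set $\mathcal R$ gives $h^T\nabla_z\Upsilon(z,p)\le0\le h^T\nabla_z\Upsilon(z',q)$. With (2), this yields
$$\begin{aligned}
\beta_\rho\|h\|^2\le h^TW(q,\mu)h&=h^T\big(\nabla_z\Upsilon(z,q)-\nabla_z\Upsilon(z',q)\big)\\
&\le h^T\big(\nabla_z\Upsilon(z,q)-\nabla_z\Upsilon(z,p)\big).
\end{aligned}$$
By (1), the last difference of gradients has blocks $\Delta^Tn_{k+1}-\Delta n_k$, where the $n_k$ are the trades of $z$. Its norm is therefore at most $\|\Delta\|\,\nu(z)$, and the Cauchy–Schwarz inequality finishes the proof. □

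The stability theorem takes solutions of (3) as given. For completeness, we note that the lemma also yields their existence.

**Proposition 4.1** *If $\mathcal U$ is admissible, then (3) has a solution.*

*Proof* Let $p$ maximize the continuous function $\phi(p)=\Upsilon(z(p),p)$ over $\mathcal V(\mathcal U,\rho)$. For $q\in\mathcal V(\mathcal U,\rho)$ and $0<t\le1$, put $p_t=(1-t)p+tq$ and $z_t=z(p_t)$. Then
$$\phi(p)\ge\phi(p_t)=(1-t)\Upsilon(z_t,p)+t\Upsilon(z_t,q)\ge(1-t)\phi(p)+t\Upsilon(z_t,q).$$
Hence $\Upsilon(z_t,q)\le\phi(p)$. Letting $t\downarrow0$ shows that $(z(p),p)$ satisfies (4). □

**Theorem 4.1** *Let $\mu\ge0$ and $\rho>0$. Let $\mathcal U$ and $\overline{\mathcal U}$ be admissible uncertainty sets, and let $(z_u,p_u)$ and $(z_{\bar u},p_{\bar u})$ be corresponding solutions of (3). Put*
$$\delta=\|\Theta(p_u)-\Theta(p_{\bar u})\|,\qquad\Lambda_u=\max_{p\in\mathcal V(\mathcal U,\rho)}\|\Theta(p)\|.$$

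(a) *If $\mathcal R=\mathcal R_0$, then*
$$\|z_u-z_{\bar u}\|\le\frac1{\beta_\rho}\Big(1+\frac{4\Lambda_u}{\beta_\rho}\Big)\,\delta\,\|\bar S\|. \tag{5}$$

(b) *If $\mathcal R=\mathcal R_c$, then*
$$\|z_u-z_{\bar u}\|\le\frac2{\beta_\rho}\,\delta\,\|\bar S\|. \tag{6}$$

(c) *Let $\mathcal R$ be $\mathcal R_0$ or $\mathcal R_c$. Fix $\mathcal U$ and let $\overline{\mathcal U}$ range over all admissible sets. If $\rho<\rho^*(\mathcal U)$, then*
$$\|z_u-z_{\bar u}\|\to0\quad\text{as}\quad\mathbf{Haus}_d(\overline{\mathcal U},\mathcal U)\to0. \tag{7}$$
*In the remaining case $\rho=\rho^*(\mathcal U)$, statement (7) holds if and only if $z(\cdot)$ is constant on $\mathcal V(\mathcal U,\rho)$.*

*Proof* Lemma 4.1 gives $\|z_u-z_{\bar u}\|\le\nu(z_u)\delta/\beta_\rho$. For (a) and (b), it only remains to bound $\nu(z_u)$.

(a) Writing $z_u=(x_1,\dots,x_{N-1})$, we have
$$\nu(z_u)=\|(x_0,\dots,x_{N-2})-z_u\|+\|z_u-(x_2,\dots,x_N)\|\le\|\bar S\|+4\|z_u\|.$$
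Since $W(p_u,\mu)z_u=-b(p_u)$, inequality (2) gives $\|z_u\|\le\Lambda_u\|\bar S\|/\beta_\rho$. This proves (5).

(b) The trades are nonnegative, so $\sum_k\|n_k\|^2\le\|\sum_kn_k\|^2=\|\bar S\|^2$, and hence $\nu(z_u)\le2\|\bar S\|$.

(c) Let admissible sets $\mathcal U_j$ converge to $\mathcal U$, with solutions $(z_j,p_j)$. The sequence $p_j$ is bounded. By passing to subsequences, it suffices to prove $z_j\to z_u$ when $p_j$ has a limit $p$. Then $p\in\mathcal V(\mathcal U,\rho)$, and $z_j=z(p_j)\to z(p)$ by Lemma 4.1. So we must show that $z(p)=z_u$. This is immediate if $z(\cdot)$ is constant on $\mathcal V(\mathcal U,\rho)$.

Suppose that $\rho<\rho^*(\mathcal U)$. Take any $q\in\mathcal U$ with $\lambda(q)>\rho$, and choose $q_j\in\mathcal U_j$ with $q_j\to q$. For large $j$ we have $q_j\in\mathcal V(\mathcal U_j,\rho)$, so (4) for $\mathcal U_j$ gives $\Upsilon(z_j,q_j)\le\Upsilon(z_u,p_j)$. Passing to the limit and using (4) for $\mathcal U$, we get
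$$\Upsilon(z(p),q)\le\Upsilon(z_u,p)\le\Upsilon(z_u,p_u). \tag{8}$$
By concavity of $\lambda$, we may replace $q$ by $(1-t)p_u+tq$ for any $0<t\le1$. Letting $t\downarrow0$ gives $\Upsilon(z(p),p_u)\le\Upsilon(z_u,p_u)$. Since $z_u$ is the unique minimizer of $\Upsilon(\cdot,p_u)$, we conclude that $z(p)=z_u$.

It remains to prove the "only if" assertion. Let $\rho=\rho^*(\mathcal U)$ and take any $p\in\mathcal V(\mathcal U,\rho)$. For $e=(0,I)$, the matrix $W(e,0)=\operatorname{tridiag}(I,-2I,I)$ is negative definite. For $\epsilon>0$, the convex compact set
$$\overline{\mathcal U}=\operatorname{conv}\big(\{p\}\cup(\mathcal U+\epsilon e)\big)$$
is within Hausdorff distance $\epsilon$ of $\mathcal U$. Each of its points other than $p$ has the form $q+te$ with $q\in\mathcal U$ and $0<t\le\epsilon$, and $\lambda(q+te)<\lambda(q)\le\rho$. Thus $\mathcal V(\overline{\mathcal U},\rho)=\{p\}$ and $z_{\bar u}=z(p)$ for every $\epsilon>0$. Hence (7) forces $z(p)=z_u$. □

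## 5 Implications for the published statement

### 5.1 Implications for the perturbation bounds

Parts (a) and (b) of [11, Theorem 6.2] are the following statements.

**Corollary 5.1** *In the setting of Theorem 4.1, put*
$$\beta_u=4\sqrt m\,\Lambda_u+2\mu\tau\lambda_{\max}(C),\qquad B=\beta_u+4\sqrt m\,\delta,\qquad\sigma=\sin\frac\pi{4N-2}.$$

(a) *If $\mathcal R=\mathcal R_0$, then*
$$\|z_u-z_{\bar u}\|\le\frac1{\beta_\rho}\Big(1+\frac{4\sqrt m}{\beta_\rho}\Lambda_u\Big)\,\delta\,\|\bar S\|.$$

(b) *If $\mathcal R=\mathcal R_c$, then there is $\varsigma>0$ such that*
$$\|z_u-z_{\bar u}\|\le\varsigma\Big(1+4\sqrt m\,\varsigma\big(\max\{1,\beta_u\}+\Lambda_u+\delta\big)\Big)\,\delta\,\|\bar S\| \tag{9}$$
*and*
$$\varsigma\le\frac1{\beta_\rho}\Big(1+\frac B{\sigma^2\beta_\rho}\Big(\frac B{\beta_\rho}+3\sigma\Big)\Big). \tag{10}$$

*Proof* Part (a) follows from (5), since $\sqrt m\ge1$. For (b), take $\varsigma=2/\beta_\rho$. Then (6) implies (9). The matrix $\Theta(p_u)+\Theta(p_u)^T$ is a diagonal block of $W(p_u,0)\succeq\rho I$, so $\rho\le2\Lambda_u$. Hence $B\ge\beta_u\ge\beta_\rho$. As $0<\sigma\le1$, the right side of (10) is at least $2/\beta_\rho$. □

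### 5.2 Implications for convergence

The proof of part (c) in [11] applies Fiacco's theorem to maximization problems over the regularized sets. This step needs $\mathcal V(\mathcal U_j,\rho)\to\mathcal V(\mathcal U,\rho)$. Example 3.1 shows that this does not follow from $\mathcal U_j\to\mathcal U$.

If Hausdorff convergence of the regularized sets is assumed instead, our proof gives $z_j\to z_u$ for every $0<\rho\le\rho^*(\mathcal U)$. Indeed, the $p_j$ are again bounded, with all cluster points in $\mathcal V(\mathcal U,\rho)$. We can now choose $q_j\in\mathcal V(\mathcal U_j,\rho)$ with $q_j\to p_u$ directly. Then (8) holds with $q=p_u$, and $z(p)=z_u$ follows as before.

## 6 Concluding remarks

Writing the gradient in terms of the trades reduces the stability analysis to Lemma 4.1. The two perturbation bounds are estimates of the size of the trades, and convergence follows by taking a limit in the saddle point inequalities.

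The endpoint case bears on the choice of $\rho$. If $p_0\in\mathcal U$ is a nominal estimate with $\lambda(p_0)>0$, then any $0<\rho\le\lambda(p_0)$ keeps the regularized set nonempty, as noted in [11, Sect. 5]. Choosing $\rho<\lambda(p_0)$ also guarantees the convergence (7), whereas $\rho=\lambda(p_0)$ may not.
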